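# ROTATIONAL DESIGNS WITH A CENTRAL LIMIT THEOREM FOR OBJECTS WITH EDGES AND JUMPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotational design estimates an integral over $S^{n-1}$ by averaging over a fixed point set that has been rotated once at random. For $n\ge3$, a probabilistic construction gives one sequence of fixed $N$-point sets for which the error, divided by a standard error computed from the same sample, is asymptotically standard normal. The convergence is uniform over integrands whose roughness at the sampling scale is concentrated on a small part of the sphere, is not dominated by single cells, and decays at finer scales. These include indicators of non-trivial sets of finite perimeter. They also include the Nucleator integrand of every convex body, with the origin in its interior, whose singular boundary points have Hausdorff dimension greater than $n-3$. For these objects, asymptotically exact confidence intervals follow. A slightly enlarged interval has at least the nominal asymptotic coverage, uniformly over all convex bodies lying between two fixed balls centred at the origin. It uses no prior bounds on the body, and in $\mathbb R^3$ its expected length is $O(N^{-5/4})$.

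Keywords: Central limit theorem; Nucleator; Rotational design; Spherical quadrature; Stereology.

## INTRODUCTION

Let $\mu$ be the uniform probability measure on $S^{n-1}$. We consider the integral
$$I(f)=\int_{S^{n-1}}f\,d\mu\tag{1.1}$$
and its unbiased estimator
$$\widehat V=\frac1N\sum_{x\in X}f(Rx),\tag{1.2}$$
where $X$ is a fixed set of $N$ points and $R$ is a uniform random rotation. The main stereological example is the *Nucleator* (Gundersen, 1988). There $f$ is a multiple of the $n$th power of the radial function of a body, and $I(f)$ is its volume.

Dare (2026) calls $RX$ a *rotational design* and derives conservative confidence bounds for it. They require a known bound on a Sobolev tail of $f$. For the Nucleator in $\mathbb R^3$ they require known bounds on the radial function and its Laplacian, which excludes polytopes. That paper leaves open whether a sequence of rotational designs can have an asymptotic error distribution, and suggests that hyperuniformity may be relevant.

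There are reasons for doubt. In $\mathbb R^3$, the estimator (1.2) depends on only three random numbers, however large $N$ is. The standardized Cavalieri estimator has a limit law only in special cases (García-Fiñana, 2006; see also Dare, 2026), and the errors of randomly shifted lattice rules are generally not Gaussian (L'Ecuyer *et al.*, 2010). Moreover, the usual single-sample variance predictors on the sphere rest on covariogram models (Gual-Arnau and Cruz-Orive, 2000; González-Villa *et al.*, 2017).

We answer the question affirmatively for $n\ge3$. Theorem 3.1 gives fixed designs and an explicit standard error $\widehat\sigma$ such that $(\widehat V-I(f))/\widehat\sigma$ is asymptotically standard normal, uniformly over the integrands satisfying conditions (F1)–(F3) below. If the number of points is increased by an arbitrarily slowly growing factor, $\widehat\sigma$ can be replaced by the true standard deviation (Corollary 3.2). Theorem 3.4 gives a confidence interval for the volume of a convex body with the origin in its interior. It is asymptotically valid for every such body, and asymptotically exact for bodies with edges. All results are asymptotic, and the designs are obtained by a random choice that is made once.

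Central limit theorems at rates better than Monte Carlo are known when the whole point pattern is random. Examples are stratified rules (Chopin and Gerber, 2024), determinantal processes (Bardenet and Hardy, 2020) and decorated lattices (Flimmel and Lotz, 2026). Our design is one frozen realization of a stratified rule of the type introduced by Haber (1967; 1969). Freezing random coefficients and keeping only a random shift goes back to Salem and Zygmund (1954), but in results of that kind the exceptional null set depends on the function. Here one design has to serve all objects, even those chosen with knowledge of the design. We know of no earlier limit theorem of this type for spherical sampling.

The proof draws on the theory of random matrices generated by a group orbit (Krahmer *et al.*, 2014; Gilles and Führ, 2025), where norms are controlled uniformly over sparse vectors. We need the whole distribution, and for this a direct union bound fails. We therefore sort the harmonic degrees by their energy per dimension, separate them into blocks, and replace the blocks by Gaussian variables one at a time.

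Section 2 constructs the designs. Section 3 states the limit theorem and applies it to point counting and the Nucleator. The proof of the limit theorem is postponed to Section 4.

## PRELIMINARIES AND THE SAMPLING DESIGN

Throughout, $n\ge3$ and $d=n-1$. The Haar probability measure on $\mathrm{SO}(n)$ is $\nu$, and $\mathbb P_R,\mathbb E_R$ refer to $R\sim\nu$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|\cdot\|_\nu$ for that of $L^2(\nu)$. Constants $c,C>0$ depend only on $n$ and on quantities that are explicitly held fixed.

Let $\mathbb Y_k$ be the space of spherical harmonics of degree $k$, let $P_k$ be the projection onto it, and let $d_k=\dim\mathbb Y_k$. Since $n\ge3$, we have $d_k\ge k$. Put
$$p_k(g)=\|P_kg\|_2^2/d_k,\qquad g_{>x}=\sum_{k>x}P_kg.$$
The addition theorem and Schur's orthogonality relations give
$$p_k(g)\le\|g\|_1^2,\qquad \mathbb E_R\langle g\circ R,\zeta\rangle^2=\sum_kp_k(g)\|P_k\zeta\|_2^2.\tag{2.1}$$

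We measure roughness by the deviation from the mean over the cap $B(x,r)$ of geodesic radius $r\le\pi/4$,
$$D_rf(x)=f(x)-\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu .$$
It is well known that
$$D_r=\sum_ka_k(r)P_k,\qquad a_k(r)\asymp\min(1,kr)^2.\tag{2.2}$$
Indeed, $a_k(r)$ is the cap average of $1-P_{k,n}(\cos\theta)$, where $P_{k,n}$ is the Legendre polynomial in $n$ dimensions. Bernstein's inequality for trigonometric polynomials gives the upper bound. For the lower bound, $P_{k,n}(\cos\theta)$ is the mean of $(\cos\theta+it\sin\theta)^k$ when $t$ has density proportional to $(1-t^2)^{(n-4)/2}$ (Atkinson and Han, 2012, Chap. 2). The number $\cos\theta+it\sin\theta$ has modulus at most one, and its argument has density at least $c/\theta$ on $[0,\theta/2]$. Hence $1-P_{k,n}(\cos\theta)\ge c\min(1,k\theta)^2$.

The design is built on a system of overlapping cells. Let $du$ be the uniform probability measure on $[-1,1]^d$. We write $\partial$ for Euclidean and $\nabla$ for spherical derivatives.

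**Lemma 2.1.** *There is $c_0>0$ such that, for every integer $m\ge1$ and $h=c_0/m$, there are $M\asymp h^{-d}$ smooth embeddings $\psi_q:[-1,1]^d\to S^{n-1}$, with images $Q_q$, satisfying the following.*

*(C1) The map $\psi_q$ carries $du$ to the uniform distribution on $Q_q$, and $\mu(Q_q)\asymp1/M$. The average of these $M$ distributions is $\mu$.*

*(C2) $|\partial^j\psi_q|\le C_jh^j$ and $|\nabla^j\psi_q^{-1}|\le C_j/h$ for $j\ge1$.*

*(C3) Every cap of radius $h$ lies in some $Q_q$.*

*Proof.* The radial projections of the faces of $[-1,1]^n$ tile the sphere. Parametrize each face by $[0,1]^d$. The induced density is smooth and positive. Composing with the successive conditional quantile maps (the Knothe–Rosenblatt map) therefore gives a smooth parametrization with constant Jacobian.

Take finitely many rotated copies of this tiling whose open faces cover the sphere. Subdivide each copy in $2^d$ ways, by cutting each coordinate axis into either $m$ or $m+1$ equal parts. Each subdivision tiles the sphere by cells of equal measure. The collection of all these cells thus satisfies (C1) and (C2).

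By compactness, there is $\eta>0$ such that every point has coordinates in $[\eta,1-\eta]^d$ in some face. If $t\in[\eta,1-\eta]$, then $mt$ or $(m+1)t$ has distance at least $\eta/2$ from $\mathbb Z$. So every point lies in some cell at distance at least $c/m$ from its boundary. This gives (C3) for small $c_0$. □

Fix unit vectors $e_1,e_2,e_3\in\mathbb R^3$ with sum zero. A *seed* is an element $w=(w^1,\dots,w^d)$ of $(S^2)^d$. It determines the three points
$$u_i(w)=(e_i\cdot w^1,\dots,e_i\cdot w^d)\in[-1,1]^d,\qquad i=1,2,3.$$
Their sum is zero. If $w$ is uniform, each of them is uniform on the cube by Archimedes' theorem. Such triples are balanced samples in the sense of Bubenik and Holbrook (2007).

Give each cell two seeds $w_q,w_q'$, and let $\omega$ be the list of all $2M$ seeds. The design $X$ consists of the $N=6M$ points $\psi_q(u_i(w_q))$ and $\psi_q(u_i(w_q'))$. Let $Z_q$ and $Z_q'$ be the means of $f\circ R$ over the two triples in cell $q$. The estimator (1.2) and our variance estimator are
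$$\widehat V=\frac1{2M}\sum_q(Z_q+Z_q'),\qquad\widehat\sigma^2=\frac1{4M^2}\sum_q(Z_q-Z_q')^2.\tag{2.3}$$
The seeds are drawn independently and uniformly, and then fixed. The symbols $\mathbb P_\omega,\mathbb E_\omega$ refer to this preliminary draw.

Constants are integrated exactly, and $D_h$ is invertible on the space $L_0^2$ of functions with mean zero and commutes with rotations. We may therefore use $g=D_hf$ as the argument of all error terms. Define
$$Y_q(g,w)=\frac13\sum_{i=1}^3f(\psi_q(u_i(w)))-\int f\circ\psi_q\,du,$$
and
$$
\begin{aligned}
F_g(R)&=\sqrt M\,(\widehat V-I(f))=\frac1{2\sqrt M}\sum_q\big(Y_q(g\circ R,w_q)+Y_q(g\circ R,w_q')\big),\\
T_g(R)&=M\widehat\sigma^2,\\
v_g(R)&=\mathbb E_\omega F_g(R)^2=\mathbb E_\omega T_g(R)=\frac1{2M}\sum_q\mathbb E_\omega Y_q(g\circ R,w_q)^2 .
\end{aligned}
$$
For general $g\in L^2_0$, the functions $F_g$ and $T_g$ are defined for almost every $R$, and $v_g$ for every $R$. The space of seed lists carries the Riemannian product metric.

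**Lemma 2.2.** *For all $g\in L_0^2$, all $q,w$ and all $R$, the following hold.*

*(a) $\mathbb E_RY_q(g\circ R,w)^2\le C\|g\|_2^2$. Hence $\mathbb E_RT_g\le C\|g\|_2^2$ and $\|F_g\|_\nu\le C\sqrt M\|g\|_2$ for every $\omega$.*

*(b) $v_g(R)\le C\|g\|_2^2$.*

*(c) $\|g\|_2^2\le Cv_g(R)+C\sum_{k\ge1}(k^{-2}+h^2)\|P_kg\|_2^2$.*

*(d) If $g$ is a polynomial of degree at most $A/h$, where $A\ge1$, then $\omega\mapsto F_g(\mathrm{id})$ has Lipschitz constant at most $CA^{d+2}\|g\|_2$.*

*Proof.* Write $\phi_q=f\circ\psi_q$. By (C2), $|\partial^j\phi_q|\le C_jh^j\sum_{i=1}^j|\nabla^if|\circ\psi_q$ for $j\ge1$. Together with (C1), this gives
$$\frac1M\sum_q\int|\partial^j\phi_q|^2du\le C_j\sum_k(kh)^{2j}\|P_kf\|_2^2,\qquad j\ge0.\tag{2.4}$$
We call the parts of $f$ of degrees $k\le1/h$ and $k>1/h$ its low and high parts.

(a) For the high part, use $\mathbb E_Rf(Rx)^2=\|f\|_2^2$. The triple rule is exact for affine functions on the cube. By Taylor's formula, $|Y_q|\le C\int|\partial^2\phi_q|\,d\pi_w$ for a probability measure $\pi_w$ depending only on $w$. Apply this to the rotated low part, square, and integrate over $R$. The result is at most $C\sum_{k\le1/h}(kh)^4\|P_kf\|_2^2$. Now use (2.2).

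For (b) and (c) we may take $R=\mathrm{id}$. Let $\widehat\phi_q(\mathbf j)$ be the coefficients of $\phi_q$ in the orthonormal tensor Legendre basis of the cube. Since $e_i\cdot e_{i'}=-1/2$ for $i\neq i'$, the addition theorem on $S^2$ gives
$$\mathbb E_\omega Y_q(g,w_q)^2=\sum_{\mathbf j\ne0}\frac13\Big(1+2\prod_{i=1}^dP_{j_i,3}(-\tfrac12)\Big)\widehat\phi_q(\mathbf j)^2 .$$
Here $P_{1,3}(-\frac12)=-\frac12$ and $P_{2,3}(-\frac12)=-\frac18$. The inequality $|P_{j,3}(\cos\theta)|^2\le2/(\pi j\sin\theta)$ (Szegő, 1975, Thm. 7.3.3) gives $|P_{j,3}(-\frac12)|<0.496$ for $j\ge3$. So the multiplier vanishes for $|\mathbf j|=1$ and lies in $[c,1]$ otherwise. If $\alpha_q$ is the orthogonal projection of $\phi_q$ onto the affine functions, it follows that
$$v_g(\mathrm{id})\asymp\frac1M\sum_q\int(\phi_q-\alpha_q)^2du.\tag{2.5}$$

(b) For the high part, use (2.4) with $j=0$. For the low part, use the Poincaré inequality twice and then (2.4) with $j=2$.

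(c) Put $\tilde\alpha_q=\alpha_q\circ\psi_q^{-1}$. If $B(x,h)\subset Q_q$, symmetry of the cap and (C2) give
$$|D_h\tilde\alpha_q(x)|\le Ch^2\sup|\nabla^2\tilde\alpha_q|\le Ch|\partial\alpha_q|.$$
By (C3), such a cell exists for every $x$. Cap averaging is a contraction on $L^2$, so
$$\|D_hf\|_2^2\le C\sum_q\int_{Q_q}(f-\tilde\alpha_q)^2d\mu+\frac{Ch^2}M\sum_q|\partial\alpha_q|^2 .$$
The first term is at most $Cv_g(\mathrm{id})$ by (2.5). Further, $|\partial\alpha_q|^2$ is at most three times the variance of $\phi_q$. The Poincaré inequality and (2.4) with $j=0,1$ therefore bound the second term by $Ch^2\sum_k\min(1,kh)^2\|P_kf\|_2^2$. Now (2.2) gives (c).

(d) Along any motion of the seed, the velocities of $u_1,u_2,u_3$ sum to zero. Hence the gradient of $Y_q$ in $w$ is bounded by $C\sup|\partial^2\phi_q|$. By Sobolev embedding on the cube and (2.4),
$$|\nabla_\omega F_g(\mathrm{id})|^2\le\frac CM\sum_q\sum_{j=2}^{d+2}\int|\partial^j\phi_q|^2du\le CA^{2d+4}\|g\|_2^2.\qquad\square$$

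## LIMIT THEOREMS AND THE NUCLEATOR

Put $\ell=\log(1/h)$ and $\Lambda=\exp(\ell^{1/2})$. For $0<\beta\le1$, let $\mathcal F_h(\beta)$ consist of the bounded Borel functions $f$ with $\|D_hf\|_2>0$ and
$$\|D_hf\|_1\le\Lambda^{-1}\|D_hf\|_2,\tag{F1}$$
$$\sup_{y\in B(x,h)}|f(x)-f(y)|\le\Lambda^{-1}h^{-d/2}\|D_hf\|_2\quad\text{for all }x,\tag{F2}$$
$$\|D_rf\|_2\le\beta^{-1}(r/h)^\beta\|D_hf\|_2\quad\text{for }0<r\le h.\tag{F3}$$
Condition (F1) says that the roughness is concentrated on a small part of the sphere, as it is near an edge or a jump. Condition (F2) is of Lindeberg type. Condition (F3) limits the roughness at scales much finer than the design.

**Theorem 3.1** (Central limit theorem). *Let $n\ge3$, and take any cell systems as in Lemma 2.1. For almost every choice of the seeds, the resulting fixed designs have the following properties for every $\beta\in(0,1]$, uniformly in $f\in\mathcal F_h(\beta)$ as $m\to\infty$.*

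*(i) With $\Phi$ the standard normal distribution function, and the ratio read as $0$ if $\widehat\sigma=0$,*
$$\sup_{x\in\mathbb R}\left|\mathbb P_R\Big(\frac{\widehat V-I(f)}{\widehat\sigma}\le x\Big)-\Phi(x)\right|\to0 .$$

*(ii) Scale $f$ so that $g=D_hf$ has $\|g\|_2=1$. Then $c\le v_g\le C$ for large $m$, and*
$$\mathbb E_R|T_g-v_g|\to0,\qquad\mathbb E_RF_g^2-\mathbb E_Rv_g\to0 .$$
*In particular, without scaling, $\operatorname{Var}_R\widehat V\sim\mathbb E_R\widehat\sigma^2\asymp N^{-1}\|D_hf\|_2^2$.*

The proof shows that the error is asymptotically a Gaussian scale mixture, with mixing variable $v_g(R)$. Studentizing removes the mixing. It can also be removed at an arbitrarily small cost in the order of $N$.

**Corollary 3.2.** *Let $\eta_m\to\infty$. There are fixed designs, with $N\le\eta_mh^{-d}$ for large $m$, for which the conclusions of Theorem 3.1 hold and, in addition, (i) holds with $(\operatorname{Var}_R\widehat V)^{1/2}$ in place of $\widehat\sigma$.*

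*Proof.* A connected compact simple Lie group contains a finite list of elements whose averaging operator has norm less than one on the $L^2$ functions of mean zero (see Benoist and de Saxcé, 2016). The group $\mathrm{SO}(4)$ inherits this property from its cover $\mathrm{SU}(2)\times\mathrm{SU}(2)$. Taking products, we obtain finite lists $\mathcal H_j$ in $\mathrm{SO}(n)$ for which the norm is at most $1/j$.

For fixed $j$, Theorem 3.1 applies to the cells $G\psi_q$, $G\in\mathcal H_j$. Their variance function is the average of $v_g(RG)$ over $G\in\mathcal H_j$. It lies in $[c,C]$ and is within $C/j$ of its mean in $L^2(\nu)$, with constants independent of $j$. By (ii),
$$\mathbb E_R\big|\widehat\sigma^2/\operatorname{Var}_R\widehat V-1\big|\le C/j+o(1).$$
Let $j=j(m)\to\infty$ so slowly that $N\le\eta_mh^{-d}$ and all error terms for $\beta=1/j$ are at most $1/j$. The classes $\mathcal F_h(\beta)$ increase as $\beta$ decreases, so Slutsky's lemma completes the proof. □

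From now on, fix designs as in Theorem 3.1. The first application is point counting.

**Corollary 3.3.** *Fix $\eta>0$. Uniformly over Borel sets $E\subset S^{n-1}$ with perimeter at most $1/\eta$ and $\eta\le\mu(E)\le1-\eta$, conclusion (i) holds for $f=\mathbf 1_E$, and $\operatorname{Var}_R\widehat V\asymp N^{-1-1/d}$.*

*Proof.* The perimeter bound gives $\|D_rf\|_2^2\le\|D_rf\|_1\le Cr$. The cap average $a=f-D_hf$ is $C/h$-Lipschitz. For small $h$ and $1/4<t<3/4$, the set $\{a>t\}$ has measure in $[\eta/2,1-\eta/2]$. By the isoperimetric inequality and the coarea formula,
$$c\le\int_{\{1/4<a<3/4\}}|\nabla a|\,d\mu\le Ch^{-1}\mu(1/4<a<3/4).$$
On this set $|D_hf|\ge1/4$. Thus $\|D_hf\|_2^2\asymp h$, and (F1)–(F3) follow for small $h$ and $\beta$. □

This variance has the order of Beck's (1984) lower bound for the mean square cap discrepancy. In particular, the designs are hyperuniform for large caps in the sense of Brauchart *et al.* (2019).

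We turn to the Nucleator. For $0<r_0<r_1$, let $\mathbb K(r_0,r_1)$ be the class of convex bodies with $r_0B^n\subset K\subset r_1B^n$. If $\rho_K$ is the radial function and $f=\lambda_n(B^n)\rho_K^n$, then $I(f)$ is the volume $\lambda_n(K)$. A boundary point is *singular* if it has more than one supporting hyperplane. For $0<\alpha<1$, put $z=\Phi^{-1}(1-\alpha/2)$ and
$$\mathcal I=\big\{y:\ |y-\widehat V|\le z\widehat\sigma+\varepsilon_N\widehat V\big\},\qquad\varepsilon_N=N^{-1/2-2/d}\exp\big(3\sqrt{\log N}\big).$$
This interval depends only on the $N$ measured ray lengths.

**Theorem 3.4** (Confidence interval for the Nucleator). *Let $n\ge3$ and $0<r_0<r_1$.*

*(i) The coverage satisfies*
$$\liminf_{m\to\infty}\ \inf_{K\in\mathbb K(r_0,r_1)}\mathbb P_R\big(\lambda_n(K)\in\mathcal I\big)\ge1-\alpha.$$

*(ii) Uniformly on $\mathbb K(r_0,r_1)$, the expected length of $\mathcal I$ is $O(N^{-1/2-3/(2d)})$.*

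*(iii) Let $K\in\mathbb K(r_0,r_1)$ have a set of singular points of Hausdorff dimension greater than $n-3$. Then $(\widehat V-\lambda_n(K))/\widehat\sigma$ is asymptotically standard normal, and the coverage tends to $1-\alpha$, with or without the term $\varepsilon_N\widehat V$. This applies to every polytope in the class.*

*Proof.* The function $\gamma=1/\rho_K$ is the restriction of a convex, positively homogeneous, $r_0^{-1}$-Lipschitz function. Along great circles, $\gamma''+\gamma\ge0$ in the sense of distributions. Since $f$ is a multiple of $\gamma^{-n}$, it is $C$-Lipschitz and satisfies $f''\le2b$ along great circles, where $b=b(n,r_0,r_1)$.

Let $\varphi(x,t)$ be the average of $f(x)-f(x\cos t+\xi\sin t)+bt^2$ over unit vectors $\xi\perp x$. As a function of $t$ it is even, convex and zero at the origin. So $\varphi\ge0$, and $\varphi(x,t)/t$ is non-decreasing for $t>0$.

Let $\bar\varphi_r(x)$ be the average of $\varphi(x,t)$ over $t\in[0,r]$ with weight $\sin^{d-1}t$. Then $\bar\varphi_r\ge0$, and $\bar\varphi_r-D_rf$ is a constant in $[0,br^2]$. Monotonicity gives $\bar\varphi_r\le C(r/h)\bar\varphi_h$ for $r\le h$. As $D_rf$ has mean zero, we obtain
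$$\|D_hf\|_1\le2bh^2,\qquad\|D_rf\|_\infty\le Cr,\qquad\|D_rf\|_2\le C\frac rh\big(\|D_hf\|_2+h^2\big).\tag{3.1}$$
In particular $\|D_hf\|_2^2\le Ch^3$, and Lemma 2.2(a) gives (ii).

To prove (i), suppose first that $\|D_hf\|_2\ge\Lambda^2h^2$. By (3.1), $f\in\mathcal F_h(\beta)$ for small $h$, with $\beta$ depending only on $n,r_0,r_1$. Here (F2) holds because $Ch\le\Lambda h^{2-d/2}$ for $d\ge2$. Theorem 3.1 then gives the claim uniformly over these bodies.

If instead $\|D_hf\|_2<\Lambda^2h^2$, we use (4.2) below. By (2.2) and (3.1), $g=D_hf$ satisfies $\|g_{>x}\|_2\le C/x$ for $x\ge1/h$. Hence
$$(\operatorname{Var}_R\widehat V)^{1/2}\le CN^{-1/2}\ell^2\Lambda^2h^2=o(\varepsilon_N).$$
Since $\widehat V\ge c$, Chebyshev's inequality shows that the coverage tends to one uniformly over these bodies.

For (iii), let $\delta(x)=\lim_{t\downarrow0}\varphi(x,t)/t$. This is a positive multiple of the mean over $\xi$ of the directional derivative of $\gamma$ at $x$. That derivative is sublinear in $\xi$. Its mean is therefore positive exactly when it is not linear, that is, when $\rho_K(x)x$ is singular.

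Radial projection of $\partial K$ is bi-Lipschitz. So there are $a>d-2$ and $\delta_0>0$ such that $\{\delta\ge\delta_0\}$ has positive $a$-dimensional Hausdorff content. On this set $\bar\varphi_h\ge ch$. Since $D_hf$ is $C$-Lipschitz, $D_hf\ge c'h$ on a $c'h$-neighbourhood of the set, which has measure at least $c''h^{d-a}$. Thus
$$\|D_hf\|_2^2\ge c\,h^{d+2-a},\qquad d+2-a<4.$$
For small $h$ we are therefore in the first case above. Theorem 3.1(i) applies, and Theorem 3.1(ii) shows that $\varepsilon_N\widehat V/\widehat\sigma\to0$ in probability. □

No choice of $N$ nodes and fixed weights has a worst-case root mean square error on $\mathbb K(r_0,r_1)$ of smaller order than that in (ii). This follows from two known results. The mean square error for $(x_n-t)_+$, integrated over $t\in[-1,1]$, is comparable to the squared worst-case error in the Sobolev space of order $(d+3)/2$ (Brauchart and Dick, 2013). That squared error is at least $cN^{-1-3/d}$ (Hesse, 2006). Finally, for small $\epsilon$, both $r_1^n$ and $r_1^n(1-\epsilon(x_n-t)_+)$ have the form $\rho_K^n$ with $K\in\mathbb K(r_0,r_1)$.

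Some restrictions on the integrand and the dimension are unavoidable. If $f$ is a fixed polynomial, the error lies in a finite-dimensional space of continuous functions of $R$ that does not depend on the design. The error divided by its standard deviation is then uniformly bounded, and so has no normal limit. If $n=2$ and $f$ is the indicator of an arc, then $N\widehat V$ is an integer. This rules out a normal limit of the standardized error at the variance order $N^{-2}$ attained by regular polygons. We do not know whether (F1) can be replaced by the weaker requirement that little of the energy of $D_hf$ lies in low degrees.

## PROOF OF THE CENTRAL LIMIT THEOREM

Put $A=\exp(\ell^{1/4})$ and $\Gamma=\exp(\ell^{1/3})$. For large $m$, each term of the list
$$\ell,\quad A,\quad\Gamma,\quad\Lambda,\quad1/h$$
exceeds any fixed power of the preceding one. *Eventually* will mean for almost every choice of seeds and all large $m$. Every exceptional probability below is $O(e^{-\ell^2})$, so the Borel–Cantelli lemma applies.

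We use four standard inequalities.

1. If $\Theta$ is $b$-Lipschitz on a product of unit two-spheres, then $\mathbb P(|\Theta-\mathbb E\Theta|>x)\le2e^{-x^2/(2b^2)}$ (Ledoux, 2001).
2. If changing one of $2M$ independent variables changes $\Theta$ by at most $b$, then $\mathbb P(\Theta-\mathbb E\Theta>x)\le e^{-x^2/(Mb^2)}$ (McDiarmid, 1989).
3. A subset $\mathcal A$ of a Euclidean space can be covered by $\exp(C\epsilon^{-2}(\mathbb E\sup_{a\in\mathcal A}\langle\xi,a\rangle)^2)$ balls of radius $\epsilon$, where $\xi$ is a standard Gaussian vector (Sudakov's inequality; Ledoux and Talagrand, 1991).
4. For symmetric $p\times p$ matrices $S_i$ and independent standard normal $\xi_i$, we have $\mathbb E\|\sum\xi_iS_i\|\le(2\|\sum S_i^2\|\log(2p))^{1/2}$ (Tropp, 2015).

Let $J_*=\{1,\dots,\lfloor A/h\rfloor\}$. For $J\subset J_*$, let $\Pi_J=\bigoplus_{k\in J}\mathbb Y_k$, let $P_J$ be the projection onto it, and put $\dim J=\sum_{k\in J}d_k$. Write $\Pi=\Pi_{J_*}$, and note that $\dim J_*\le CA^dM$.

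By Lemma 2.2(a) and (2.1), the functional $Y_q(\cdot,w)$ has norm at most $C\sqrt{d_k}$ on $\mathbb Y_k$. Hence
$$|Y_q(g\circ R,w)|\le C\sqrt{\dim J}\,\|g\|_2,\qquad g\in\Pi_J.\tag{4.1}$$
Let $\zeta_k\in\mathbb Y_k$ represent the functional $g\mapsto F_g(\mathrm{id})$ on $\mathbb Y_k$. By independence, $s_k^2:=\mathbb E_\omega\|\zeta_k\|_2^2\le Cd_k$. By (2.1),
$$\|F_g\|_\nu^2=\sum_kp_k(g)\|\zeta_k\|_2^2,\qquad\mathbb E_Rv_g=\sum_kp_k(g)s_k^2 .$$

**Lemma 4.1.** *Eventually, $\|\zeta_k\|_2\le\ell^2\sqrt{d_k}$ for all $1\le k\le e^{\ell^2}$, and*
$$\|F_g\|_\nu\le\ell^2\|g\|_2+C\sqrt M\,\|g_{>\exp(\ell^2)}\|_2,\qquad g\in L^2_0.\tag{4.2}$$
*Moreover, uniformly over $g\in\Pi$ with $\|g\|_2\le1$ and $\max_kp_k(g)\le\Lambda^{-2}$,*
$$\|F_g\|_\nu=(\mathbb E_Rv_g)^{1/2}+o(1).\tag{4.3}$$

*Proof.* Changing one seed changes $\|\zeta_k\|_2$ by at most $C\sqrt{d_k/M}$. So the first bound fails for a given $k$ with probability at most $e^{-c\ell^4}$, and a union bound applies. Using Lemma 2.2(a) for the remaining degrees gives (4.2).

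For $k\in J_*$, Lemma 2.2(d) shows that $\|\zeta_k\|_2$ is $CA^{d+2}$-Lipschitz in $\omega$. By concentration, its mean is within $CA^{d+2}$ of $s_k$, and eventually $|\|\zeta_k\|_2-s_k|\le A^{d+3}$ for all $k\in J_*$. The error in (4.3) is thus at most $A^{d+3}(\sum_kp_k(g))^{1/2}$. Splitting at $k=\Gamma$ and using $d_k\ge k$ gives $\sum_kp_k(g)\le\Gamma\Lambda^{-2}+\Gamma^{-1}$. □

We need covering numbers for three deterministic classes. For $\kappa\ge1$, put
$$
\begin{aligned}
\mathcal G(\kappa)&=\{P_Jg:\ \dim J\le\kappa,\ \|g\|_1\le\Lambda^{-1},\ \|g\|_2\le1\},\\
\mathcal W(\kappa)&=\{R\mapsto\langle a\circ R,\zeta\rangle:\ a,\zeta\in\Pi_J,\ \dim J\le\kappa,\ \|a\|_2\le1,\ \|\zeta\|_2\le M\},\\
\mathcal V&=\operatorname{conv}\{v_g:\ g\in\Pi,\ \|g\|_2\le1\}.
\end{aligned}
$$
Let $\operatorname{Ent}$ denote the logarithm of the least number of sets of diameter at most $1/A$ needed to cover a class. The metric is that of $L^2(\mu)$ for $\mathcal G(\kappa)$ and of $L^2(\nu)$ for the other two. The first bound below uses Maurey's empirical method (Pisier, 1981). The last is akin to the learnability of quantum states (Aaronson, 2007).

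**Lemma 4.2.** *For large $m$,*
$$\operatorname{Ent}\mathcal G(\kappa)\le C\ell\big(A^2\Lambda^{-2}\kappa+\sqrt\kappa\big),\qquad\operatorname{Ent}\mathcal W(\kappa)\le C\ell\kappa,\qquad\operatorname{Ent}\mathcal V\le C\ell A^2.$$

*Proof.* Since $d_k\ge k$, a set with $\dim J\le\kappa$ has at most $\sqrt{2\kappa}$ elements. There are thus at most $\exp(C\ell\sqrt\kappa)$ such sets. For fixed $J$, volumetric nets for $a$ and $\zeta$ give the bound for $\mathcal W(\kappa)$.

Let $\mathcal Z_J$ be the reproducing kernel of $\Pi_J$, so that $\|\mathcal Z_J(\cdot,y)\|_2^2=\dim J$. If $\|g\|_1\le\Lambda^{-1}$, then $P_Jg$ is the mean of a random element $\Lambda^{-1}\epsilon\,\mathcal Z_J(\cdot,y)$ with $\epsilon\in\{0,\pm1\}$. By computing the variance, some average of $\lceil16A^2\Lambda^{-2}\kappa\rceil$ such elements lies within $1/(4A)$ of $P_Jg$. The map $y\mapsto\mathcal Z_J(\cdot,y)$ has Lipschitz constant at most $h^{-C}$. We may therefore restrict $y$ to a net of $h^{-C'}$ points at a further cost of $1/(4A)$. Counting the choices gives the bound for $\mathcal G(\kappa)$.

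By Lemma 2.2(b), $v_g(R)=\langle\Sigma_Rg,g\rangle$ for positive semidefinite operators $\Sigma_R$ on $\Pi$ with $\|\Sigma_R\|\le C$. Expand $\Sigma_R=\sum_i\chi_i(R)S_i$ in a finite orthonormal system $(\chi_i)$ of $L^2(\nu)$. Then $\sum_iS_i^2=\mathbb E_R\Sigma_R^2$ has bounded norm, and
$$\mathbb E\sup_{v\in\mathcal V}\sum_i\xi_i\langle v,\chi_i\rangle\le\mathbb E\Big\|\sum_i\xi_iS_i\Big\|\le C\sqrt\ell .$$
Sudakov's inequality completes the proof. □

The next proposition is the central step. A component with small energy per dimension behaves as if its seeds were drawn afresh, even in the presence of an arbitrary component of much smaller dimension. Put $\tau_j=\Lambda^{-2}\Gamma^{-j}$ for $j\ge0$.

**Proposition 4.3.** *Fix $s,t\in\mathbb R$. Eventually, the following holds for every $\tau\in\{\tau_0,\tau_1,\dots\}$. Let $g\in\mathcal G(\Lambda/\tau)$ satisfy $\max_kp_k(g)\le\tau$, and let*
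$$U=\exp\big(isW+itv'-s^2v''/2\big),\qquad W\in\mathcal W\big(1/(\Gamma\tau)\big),\quad v',v''\in\mathcal V.$$
*Then*
$$\big|\mathbb E_R\big[U\,(e^{isF_g}-\mathbb E_\omega e^{isF_g})\big]\big|\le A^{-1/2}.$$

*Proof.* Fix $g$ and $U$, and put $\Theta(\omega)=\mathbb E_R[Ue^{isF_g}]$. By Lemma 2.2(d), the derivative of $F_g(R)$ along a unit tangent vector at $\omega$ equals $\langle g\circ R,\dot\zeta\rangle$, where $\dot\zeta\in\Pi$ does not depend on $R$ and $\|\dot\zeta\|_2\le CA^{d+2}$. As $|U|\le1$, formula (2.1) shows that $\Theta$ is $CA^{d+2}\sqrt\tau$-Lipschitz. Hence
$$\mathbb P_\omega\big(|\Theta-\mathbb E_\omega\Theta|>1/A\big)\le4\exp\big(-cA^{-2d-6}/\tau\big).$$

Since $\tau\le\Lambda^{-2}$, we have $\sqrt{\Lambda/\tau}\le\Lambda^{-1/2}/\tau$ and $1/(\Gamma\tau)\ge1$. By Lemma 4.2, the admissible tuples $(g,W,v',v'')$ can be approximated within $1/A$ in each entry by at most $\exp(A^3/(\Gamma\tau))$ admissible tuples. As $\Gamma$ dominates every power of $A$, a union bound over these tuples and over all $\tau_j$ has total probability $O(e^{-\Lambda})$.

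Passing to a general tuple costs at most $C\ell^2/A$, by (4.2) and Lemma 2.2(b). □

*Proof of Theorem 3.1.* Fix seeds for which Lemma 4.1 holds, Proposition 4.3 holds for all rational $s,t$, and (4.8) below holds. None of these events depends on $f$ or $\beta$.

Let $f\in\mathcal F_h(\beta)$, scaled so that $g=D_hf$ has $\|g\|_2=1$. All error terms below are uniform in $f$. By (F1), (F2), (F3) and (2.2),
$$p_k:=p_k(g)\le\Lambda^{-2},\qquad|Y_q(g\circ R,w)|\le C\sqrt M/\Lambda,\qquad\|g_{>x}\|_2\le C(xh)^{-\beta}\quad(x\ge1/h).\tag{4.4}$$
By (4.2), both $\|g_{>A/h}\|_2$ and $\|F_{g_{>A/h}}\|_\nu$ tend to zero. Together with (4.3) and Lemma 2.2(b), this gives $\mathbb E_RF_g^2-\mathbb E_Rv_g\to0$.

The sum in Lemma 2.2(c) is at most $C\Gamma^d\Lambda^{-2}+\Gamma^{-2}+h^2$, which tends to zero. Hence $c\le v_g\le C$ for large $m$.

*Step 1: sorting the degrees.* Let $L=\lfloor\ell^{1/6}/2\rfloor$, so that $\Gamma^L\le\Lambda^{1/2}$. Let $j_*$ be the largest $j$ with $\tau_j\ge\Gamma/M$. Then $L\le j_*\le C\ell$. Consider the layers
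$$\{k\in J_*:\ \tau_{j+1}<p_k\le\tau_j\},\qquad0\le j<j_*.$$
For some residue class of $j$ modulo $L$, the total energy $\sum\|P_kg\|_2^2$ of the corresponding layers is at most $1/L$. Discard these layers, and denote their indices by $j_1<\dots<j_{B-1}$. Put $\theta_1=\tau_0$ and $\theta_{b+1}=\tau_{j_b+1}$. The remaining degrees form the blocks
$$J_b=\{k\in J_*:\Gamma\theta_{b+1}<p_k\le\theta_b\}\quad(b<B),\qquad J_B=\{k\in J_*:p_k\le\theta_B\}.$$
We have $B\le C\ell$, $\theta_b\le\Gamma^L\theta_{b+1}$ and $\Gamma/M\le\theta_B\le\Gamma^{L+1}/M$.

Since $\sum_kd_kp_k=1$, the degrees with $p_k>\theta$ have total dimension at most $1/\theta$. It follows that
$$\dim J_b\le\frac\Lambda{\theta_b},\qquad\dim\bigcup_{b'<b}J_{b'}\le\frac1{\Gamma\theta_b},\qquad\dim(J_*\setminus J_B)\le\frac M\Gamma.\tag{4.5}$$
For $b=B$, the first inequality uses $\dim J_*\le CA^dM\le CA^d\Gamma^{L+1}/\theta_B$.

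Put $g_b=P_{J_b}g$, $g_{<b}=\sum_{b'<b}g_{b'}$ and $g^\circ=\sum_bg_b$. Applying (4.3) and Lemma 2.2(b) to the discarded layers, and using the tail bounds above, we get
$$\|F_g-F_{g^\circ}\|_\nu\to0,\qquad\sup_R|v_g-v_{g^\circ}|\to0.\tag{4.6}$$

*Step 2: fresh seeds.* Let $F$ be a sum of independent centred variables bounded by $\epsilon\le1$, with total variance $v\le C$. Taylor expansion gives $|\mathbb Ee^{isF}-e^{-s^2v/2}|\le C\epsilon$ for fixed $s$.

By (4.1), (4.4) and (4.5), this applies with $\epsilon=C\Gamma^{-1/2}$ to each $g_b$ with $b<B$. It also applies to $g-P_{J_*\setminus J_B}g=g_B+g_{>A/h}$. Removing the tail by Lemma 2.2(b), we obtain
$$\sum_{b=1}^B\sup_R\big|\mathbb E_\omega e^{isF_{g_b}(R)}-e^{-s^2v_{g_b}(R)/2}\big|\le C\ell\,\Gamma^{-1/2}+CA^{-\beta}\to0 .$$

*Step 3: the block variances add.* Let $\Sigma=\Sigma_{\mathrm{id}}$ be as in the proof of Lemma 4.2. Then
$$v_{g^\circ}(R)-\sum_bv_{g_b}(R)=2\sum_b\big\langle\Sigma(g_{<b}\circ R),\,g_b\circ R\big\rangle .$$
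The vector $\Sigma(g_{<b}\circ R)$ has norm at most $C$. By (4.5), it lies in a subspace of dimension at most $1/(\Gamma\theta_b)$ that does not depend on $R$. Apply (2.1) to an orthonormal basis of this subspace. The mean squared norm of the projection of $g_b\circ R$ onto it is then at most $\theta_b/(\Gamma\theta_b)$. Therefore
$$\Big\|v_{g^\circ}-\sum_bv_{g_b}\Big\|_\nu\le C\ell\,\Gamma^{-1/2}\to0 .$$

*Step 4: replacing the blocks.* Let $s,t$ be rational. Start from $\mathbb E_R[e^{itv_{g^\circ}}\prod_be^{isF_{g_b}}]$, and replace $e^{isF_{g_b}}$ by $e^{-s^2v_{g_b}/2}$ in the order $b=B,\dots,1$. At stage $b$, the product of the other factors is
$$U=\exp\Big(isF_{g_{<b}}+itv_{g^\circ}-\frac{s^2}2\sum_{b'>b}v_{g_{b'}}\Big).$$
By (4.5) and Lemma 4.1, $F_{g_{<b}}\in\mathcal W(1/(\Gamma\theta_b))$, since $\ell^2\sqrt{\dim J_*}\le M$. Both variance terms lie in $\mathcal V$, since $\sum_b\|g_b\|_2^2\le1$. Also $g_b\in\mathcal G(\Lambda/\theta_b)$ and $\max_kp_k(g_b)\le\theta_b$.

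Proposition 4.3 therefore applies with $\tau=\theta_b$. The dependence of $U$ on the seeds is harmless, because the proposition holds for all $U$ simultaneously. The total cost of the replacements is at most $BA^{-1/2}$ plus the sum in Step 2. With Step 3 and (4.6), this yields
$$\mathbb E_R\,e^{isF_g+itv_g}-\mathbb E_R\,e^{-s^2v_g/2+itv_g}\to0.\tag{4.7}$$

*Step 5: the variance estimator.* Put $\Delta(a,\omega)=\mathbb E_R|T_a-v_a|$. Both $T_a$ and $v_a$ are positive semidefinite quadratic forms in $a$. By Lemma 2.2(a) and (b), $\Delta(\cdot,\omega)$ is thus $C$-Lipschitz on the unit ball of $L_0^2$ for every $\omega$.

By Lemma 2.2(a), changing one seed changes $\Delta(a,\omega)$ by at most $C/M$. So for fixed $a$ in the unit ball, $\Delta$ exceeds its mean by $1/A$ with probability at most $\exp(-cM/A^2)$. Lemma 4.2 gives $\operatorname{Ent}\mathcal G(\dim J_*)\le M/\Gamma$. Hence, eventually,
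$$\Delta(a,\omega)\le\mathbb E_\omega\Delta(a,\cdot)+C/A\qquad\text{for all }a\in\mathcal G(\dim J_*).\tag{4.8}$$
Apply this to $a=P_{J_*}g$, which is within $CA^{-\beta}$ of $g$. We get $\Delta(g,\omega)\le\mathbb E_\omega\Delta(g,\cdot)+o(1)$. By independence and (4.4), $\operatorname{Var}_\omega T_g(R)\le C\Lambda^{-2}v_g(R)$ for every $R$. Thus $\Delta(g,\omega)\to0$, which completes the proof of (ii).

*Step 6: conclusion.* Take any sequence of integrands $f\in\mathcal F_h(\beta)$ with $m\to\infty$. The laws of $(F_g,v_g)$ under $\nu$ are tight. Let $(F,v)$ be a subsequential limit, so that $c\le v\le C$. By (4.7) and continuity,
$$\mathbb Ee^{isF+itv}=\mathbb Ee^{-s^2v/2+itv}\qquad\text{for all }s,t\in\mathbb R.$$
Hence $(F,v)$ has the law of $(\sqrt v\,\xi,v)$, with $\xi$ standard normal and independent of $v$. By Step 5,
$$\frac{\widehat V-I(f)}{\widehat\sigma}=\frac{F_g}{\sqrt{T_g}}$$
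converges in law to $\xi$ along the subsequence. The sequence of integrands was arbitrary and $\Phi$ is continuous, so (i) follows. □
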